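# How Much Independence Does the Square-Root Bound for Probing Schedules Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monitor probes $c$ of $n$ nodes per step and tries to keep the number of undiscovered items small. For independent nodes with rates $\pi_i$, Mahmoody, Kornaropoulos and Upfal proved the lower bound $(\sum_i\sqrt{\pi_i})^2/2c$ and showed that a memoryless schedule is optimal up to a small constant. If the nodes are dependent, a schedule can use what it finds at one node to choose the next, and the bound can fail. We study by how much, for processes that are i.i.d. in time, with Bernoulli or Poisson marginals and a known joint law.

Suppose the nodes are $k$-wise independent. If items carry timestamps, the largest possible gain from adaptivity is $\Theta(1+cn/k^2)$ for $k\ge c\log(2n/c)+\log^2 n$. For $c=o(n)$, the bound survives up to a constant if and only if $k=\Omega(\sqrt{cn})$. If a probe returns only a count, then $k=O(c\log n)$ already preserves the bound up to a factor $1-3/n$. Finally, for independent Poisson events that each reach at most $d$ nodes, the exponent $1/2$ is replaced by $d/(d+1)$. This last bound is tight up to a constant for $c=1$ and fixed $d$.

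## 1 Introduction

In the *Schedule Optimization* problem of Mahmoody, Kornaropoulos and Upfal [13], nodes generate items at random, and an item stays undiscovered until its node is probed. Their lower bound shows that little can be gained over a very simple rule: probe each node with probability proportional to the square root of its rate.

Their model assumes independent nodes. The cost of the square-root rule does not depend on this assumption, but its near-optimality does. The assumption is doubtful in the motivating applications.

*News aggregation.* One story produces articles on several sites. A new article, together with its publication time, suggests where to look next.

*Failure detection.* Machines share power, links and software, so a fault on one is evidence of faults on others.

We ask how far such evidence can improve on the schedules of [13], and how much independence rules the improvement out.

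### 1.1 Our Contribution

We measure the *gain* of a schedule, which is the lower bound of [13] divided by the schedule's cost. Throughout, different steps are i.i.d., marginals are Bernoulli or Poisson, and the schedule may know the joint law.

Our first result concerns schedules that see the generation times of the items they discover. On $k$-wise independent nodes their gain is $O(1+cn/(k+c)^2)$ (Theorem 1). We construct a process that attains this bound up to a constant when $k\ge c\log(2n/c)+\log^2n$, and up to $O(\log^4 n)$ for all $k$ (Theorem 2). For example, with one probe per step, the square-root rule can be polynomially far from optimal even though every $n^{0.49}$ nodes are independent.

Next we consider schedules that see only how many items each probe finds, as the algorithm Adaptive of [13] does. Here $O(c\log n)$-wise independence limits the gain to $1+O(1/n)$ (Theorem 3). So for $c=1$, removing timestamps lowers the required independence from $\Theta(\sqrt n)$ to $O(\log n)$. Independence of order $c$ is necessary when $144\log^2 n\le c=o(n/\log n)$ (Theorem 4). We do not know whether the factor $\log n$ is needed.

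Finally, for independent Poisson events that each reach at most $d$ nodes, we prove the lower bound $\Omega\big((\sum_i\pi_i^{d/(d+1)})^{(d+1)/d}/c\big)$ (Theorem 5). A tree example matches it for $c=1$ and every fixed $d\geq2$.

## 2 Related Work

The square-root rule is classical in *broadcast and maintenance scheduling* [1,2], where a $9/8$-approximation [4] and an approximation scheme [12] are known. Cohen et al. [6] prove a tight factor of 2 for memoryless probing. These works concern schedules that do not react to observations, so dependence between nodes plays no role in their bounds.

*Correlated sources* appear in the work of Mahmoody, Riondato and Upfal [14], where an item reaches a set of nodes. Our model in Section 4.5 is adapted from theirs. They optimize over memoryless schedules and need to find only one copy of an item. Tripathi and Modiano [17] study a model in which an update from one source can refresh others. In our model every item must be collected at its own node, and dependence provides only information.

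In *one-shot stochastic probing*, correlation is known to make adaptivity powerful [5,8]. The idea that one observation can encode where to look next appears in [5]. We know of no earlier bound on the value of adaptivity in Schedule Optimization under limited independence.

Our tools come from *pseudorandomness*. Limited independence approximately preserves the expectation of products with small total variance [7,9,10], and added noise is known to help [11]. Lemma 3 is a one-sided variant of the results of Gopalan and Yehudayoff [10] and Gopalan, Kane and Meka [9], and follows the truncation approach of [10]. We prove it because our factors are not bounded by 1. The construction in Section 4.3 uses the coset coding of Ozarow and Wyner [16]. The expression in Theorem 5 also occurs in Arikan's guessing inequality [3].

## 3 Model and Problem Definition

Let $n\ge2$ and $1\le c\le n$. Logarithms are to base 2. The letters $C,C_0,C_1$ denote absolute constants, which we do not optimize.

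**Definition 1 (Process).** At step $t=0,1,\dots$, node $i$ generates $X_i(t)$ items. The vectors $X(t)$ are i.i.d., and $X_i(t)$ is Bernoulli or Poisson with mean $\pi_i>0$. The process is *$k$-wise independent* if every set of at most $k$ coordinates of $X(t)$ is independent.

**Definition 2 (Schedule).** A $c$-schedule probes at most $c$ nodes at each step $t\ge1$. A probe discovers all remaining items generated at its node before step $t$. A *timestamped* schedule chooses its probes using private coins and the generation times of the items found by each probe of earlier steps. A *counting* schedule uses only its coins and the numbers of these items. An *oblivious* schedule uses only its coins.

We take schedules to be defined on all histories, including those of probability zero.

**Definition 3 (Cost).** Let $Q_i(t)$ be the number of items generated at $i$ before step $t$ and not discovered before step $t$. Then
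$$\mathrm{cost}_T=\frac1T\sum_{t=1}^T\sum_{i=1}^n\mathbb E[Q_i(t)],\qquad \mathrm{cost}=\limsup_{T\to\infty}\mathrm{cost}_T .$$

**Definition 4 (Gain).** The *gain* of a schedule is $B/\mathrm{cost}$, where
$$B=\max\Big\{\sum_i\pi_i,\ \frac1{2c}\Big(\sum_i\sqrt{\pi_i}\Big)^2\Big\}.$$

The cost of an oblivious schedule depends only on $\pi$, and it is at least $B$ by [13, Theorem 1]. Drawing $c$ independent probes per step with probabilities $p_i\propto\sqrt{\pi_i}$ costs
$$\sum_i\frac{\pi_i}{1-(1-p_i)^c}\le\sum_i\pi_i\Big(1+\frac1{cp_i}\Big)\le3B .$$
Thus, up to a factor of 3, the gain is the improvement over the best oblivious schedule.

For the lower bounds we fix a horizon $T$. Let $W_i(t)\ge1$ be the time from $t$ until the next probe of $i$, capped at $T-t$. Let $\theta$ be uniform in $\{0,\dots,T-1\}$ and independent of everything else. The contribution of node $i$ to $\mathrm{cost}_T$ is
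$$a_i=\frac1T\sum_{t=1}^T\mathbb E[Q_i(t)]=\mathbb E[X_i(\theta)W_i(\theta)]\ge\pi_i. \tag{1}$$
Let $Tf_i$ be one plus the expected number of probes of $i$ before step $T$. Each probe, and the horizon itself, is within distance $D$ of at most $D$ earlier steps. Hence
$$\Pr[W_i(\theta)\le D]\le f_iD\quad(D\ge0),\qquad \sum_if_i\le c+\frac nT. \tag{2}$$

The square-root bound holds whenever an item has little effect on the time until its node is probed.

**Lemma 1.** *Let $0\le\varepsilon<1$. Suppose that for all $T$, $i$, $t<T$ and every possible value $x$, the law of $\min\{W_i(t),n^2\}$ given $X_i(t)=x$ is within total variation distance $\varepsilon$ of its unconditional law. Then $\mathrm{cost}\ge\frac{(1-\varepsilon)^2}{1+1/n}B$.*

*Proof.* Put $f_i'=f_i+n^{-2}$. By (2), for $0\le D<n^2$,
$$\Pr[W_i(\theta)>D\mid X_i(\theta)=x]\ge1-\varepsilon-f_i'D.$$
Integrating over $0\le D\le(1-\varepsilon)/f_i'$ and using (1) gives $a_i\ge(1-\varepsilon)^2\pi_i/(2f_i')$. By Cauchy–Schwarz,
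$$\mathrm{cost}_T\ge\frac{(1-\varepsilon)^2\big(\sum_i\sqrt{\pi_i}\big)^2}{2(c+1/n+n/T)}.$$
Let $T\to\infty$, and recall from (1) that $\mathrm{cost}\ge\sum_i\pi_i$. ∎

## 4 Results

We begin with an example in which a natural schedule has a large gain. We then treat $k$-wise independent processes, first for timestamped and then for counting schedules. The last subsection shows that the opening example is extremal among processes of its kind.

### 4.1 On Following Up a Discovery

Let $b,d\ge2$. The nodes are the non-root vertices of a complete $b$-ary tree of depth $d$, so $n\le2b^d$. In each step a Poisson number of events occurs, with mean $\lambda$. Each event picks a uniformly random leaf and places one item on each of the $d$ nodes on the path to it.

Consider the following counting 1-schedule. In odd steps it cycles through the $b$ top nodes. In even steps it removes and probes the first node of a queue. Whenever a probe finds an item, the children of that node that are not already in the queue are appended to it.

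The queue has at most $n$ entries, so every item is found within $2dn$ steps. If no other event occurs within $2(d+1)n$ steps of a given event, then the queue is empty when it occurs, and all its items are found within $2db$ steps. The probability of this tends to 1 as $\lambda\to0$. So for small $\lambda$,
$$\mathrm{cost}\le3d^2b\lambda,\qquad B\ge\lambda b^d/2, \tag{3}$$
where the second bound uses only the leaves. The gain is $\Omega(n^{1-1/d}/d^2)$.

### 4.2 Lower Bound on the Cost of Timestamped Schedules

**Theorem 1.** *On a $k$-wise independent process, every timestamped $c$-schedule has gain at most $C\big(1+cn/(k+c)^2\big)$.*

Let $q_i=\Pr[X_i(t)>0]$, and let $\Lambda=\sum_iq_i$ be the expected number of active nodes in a step. If $\Lambda$ is much smaller than $k$, the process is close to a fully independent one. Otherwise, collecting the items is expensive whatever the schedule knows. We start with the second case.

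**Lemma 2.** *For every process and every timestamped $c$-schedule,*
$$B\le16\,\mathrm{cost}+32n\qquad\text{and}\qquad\Lambda^2\le64c\cdot\mathrm{cost}.$$

*Proof.* We claim that
$$\pi_i\ge64f_i\ \Longrightarrow\ \pi_i\le32f_ia_i. \tag{4}$$
If $f_i>1/2$, this follows from (1). Otherwise let $\ell=\lfloor1/(2f_i)\rfloor\ge1/(4f_i)$, so that $\ell\pi_i\ge16$. Let $N=X_i(\theta)+\dots+X_i(\theta+\ell-1)$. By Chebyshev's inequality, $N\ge\ell\pi_i/2$ with probability at least $3/4$. By (2), $W_i(\theta)>\ell$ with probability at least $1/2$. In that case $\theta+\ell<T$ and $Q_i(\theta+\ell)\ge N$. Hence $a_i\ge\ell\pi_i/8$, which proves (4).

It follows that every node satisfies
$$\pi_i\le32f_i(a_i+2)\qquad\text{and}\qquad q_i^2\le64f_ia_i.$$
For the second inequality, use $q_i^2\le\pi_i$ when $\pi_i\ge64f_i$, and $q_i^2\le\pi_i^2\le64f_ia_i$ otherwise. Take square roots, sum over $i$, apply Cauchy–Schwarz and (2), and let $T\to\infty$. ∎

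The first case needs two more lemmas. We prove them in the generality required by Section 4.4.

**Lemma 3.** *There is $C_0\ge1$ with the following property. Let $K\ge2$ be even, and let $Z_1,\dots,Z_m\in[-1,3]$ be $K$-wise independent with mean zero and total variance $V$. Then*
$$\mathbb E\prod_j(1+Z_j)\ge1-5e^{C_0V-K/3}.$$

*Proof.* Put $S_1=\sum_jZ_j$, $S_2=\sum_jZ_j^2$ and $M=|S_1|+S_2$. Write
$$g(\zeta)=\prod_j(1+\zeta Z_j)=\sum_l e_l\zeta^l,\qquad p=\sum_{l<K}e_l.$$
Then $\mathbb E[p]=1$. Every complex $w$ satisfies $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$. So $|g(\zeta)|\le e^{RM}$ when $|\zeta|=R\le2$, and Cauchy's estimate gives
$$|e_l|\le R^{-l}e^{RM}\qquad(0<R\le2).$$

If $M\le K/10$, take $R=2$ to get $|g(1)-p|\le2^{1-K}e^{K/5}\le2e^{-K/3}$. If $M>K/10$, take $R=K/(10M)$ to get
$$|p|\le K(10M/K)^Ke^{K/10}\le(20M/K)^K.$$
Since $g(1)\ge0$, in both cases
$$g(1)\ge p-2e^{-K/3}-(40S_1/K)^K-(40S_2/K)^K .$$

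The last two terms are sums of monomials in at most $K$ variables each, so their expectations may be computed under full independence. Since $y\le e^{y-1}$, their sum is at most
$$e^{-K}\big(e^{40S_1}+e^{-40S_1}+e^{40S_2}\big).$$
Choose $C_0$ so that $e^{\pm40z}\le1\pm40z+C_0z^2$ and $e^{40z^2}\le1+C_0z^2$ on $[-1,3]$. Under full independence, each of the three exponentials then has mean at most $e^{C_0V}$. ∎

Let $X$ be a discrete random variable with law $\nu$. A *query* to $X$ returns a discrete answer $Y$, drawn with fresh randomness from a channel $\kappa(\cdot\mid X)$. Put $w(y)=\sum_x\nu(x)\kappa(y\mid x)$ and $r_y(x)=\kappa(y\mid x)/w(y)$. The *strength* of the query is
$$h=\sum_{x,y}\nu(x)w(y)\,\varphi\big(r_y(x)-1\big),\qquad\varphi(u)=\min\{u^2,|u|\}.$$
Using $\varphi(u)\le|u|$, every query has $h\le2$. The exact query $Y=X$ has
$$h\le2\Big(1-\sum_x\nu(x)^2\Big)\le4\Pr[X\ne0]. \tag{5}$$

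**Lemma 4.** *Let $X_1,\dots,X_m$ be $k$-wise independent discrete variables. An adaptive randomized procedure queries each variable at most once, with total strength at most $H$ on every run. Then its output is within total variation distance $10e^{C_1H-k/6}$ of its output on independent variables with the same marginals.*

*Proof.* We may fix the coins of the procedure and assume $k\ge4$. Let $K$ be the largest even integer not exceeding $k/2$.

*Enlarging the record.* For a query to $X_j$, let
$$u_y(x)=r_y(x)\mathbf 1[r_y(x)\le2],\qquad m_y=\mathbb E_\nu[u_y]\le1.$$
Call the answer *open* if $r_Y(X_j)>2$ or $m_Y<1/2$, and *closed* otherwise. We record every answer, and for an open answer we also record $X_j$. For $m_y\ge1/2$, the probability of the closed answer $y$ given $X_j=x$ is
$$w(y)\,m_y\,(1+z_y(x)),\qquad z_y=u_y/m_y-1.$$
The function $z_y$ has values in $[-1,3]$ and mean zero under $\nu$, so its variance is at most 3. Charge 1 for an open answer and $\operatorname{Var}_\nu z_y$ for a closed answer $y$. Let $\gamma$ be the total charge of the record.

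*The charge under independence.* Suppose $X_j$ has law $\nu$. Since $r\le2\varphi(r-1)$ for $r>2$,
$$\sum_yw(y)(1-m_y)=\Pr[r_Y(X_j)>2]\le2h.$$
Hence $\Pr[m_Y<1/2]\le4h$. Also $(u_y-1)^2\le\varphi(r_y-1)$, so the expected charge of closed answers is
$$\sum_{y:\,m_y\ge1/2}w(y)\frac{\operatorname{Var}_\nu u_y}{m_y}\le2\sum_yw(y)\,\mathbb E_\nu(u_y-1)^2\le2h.$$
The charge of the query therefore lies in $[0,3]$ and has mean at most $8h$. By convexity, $\mathbb E[e^{C_0\cdot\text{charge}}]\le e^{C_1h}$ with $C_1=8e^{3C_0}/3$.

Let $P_0$ be the law of the record for independent variables. Under $P_0$, a variable not yet queried keeps its marginal law given the past. Iterating the last bound gives
$$\mathbb E_{P_0}[e^{C_0\gamma}]\le e^{C_1H}. \tag{6}$$

*Comparing the two laws.* Let $P$ be the true law of the record. Fix a record $\tau$ with $P_0(\tau)>0$. Let $O$ be its set of open variables and $x_O$ their values. Given the whole vector $X$, the probability of $\tau$ is a constant times
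$$\mathbf 1[X_O=x_O]\prod_{j\text{ closed}}(1+z_j(X_j)),$$
where $z_j$ is the function attached to the answer for $X_j$.

If $|O|\le K$, the event $X_O=x_O$ has the same probability under both laws. Given this event, the other variables are $K$-wise independent with unchanged marginals. Lemma 3 then gives
$$P(\tau)/P_0(\tau)\ge1-5e^{C_0\gamma(\tau)-K/3}.$$
If $|O|>K$, the same inequality holds because its right side is negative. By (6), the total variation distance is
$$\sum_\tau\big(P_0(\tau)-P(\tau)\big)^+\le5e^{C_1H-K/3}\le10e^{C_1H-k/6}.\qquad∎$$

**Proof of Theorem 1.** By (1) and Cauchy–Schwarz, the gain is at most $1+n/c$. This settles $k\le48c$, so assume $k>48c$.

If $\Lambda>k/(48C_1)$, Lemma 2 gives $\mathrm{cost}=\Omega(k^2/c)$. It also bounds the gain by $16+32n/\mathrm{cost}$, which is $O(1+cn/k^2)$.

Now let $\Lambda\le k/(48C_1)$. Given $X_i(t)=x$, the other coordinates of $X(t)$ are $(k-1)$-wise independent with unchanged marginals. Apply Lemma 4 to the procedure that queries all of them exactly. By (5), their conditional law is within
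$$10e^{4C_1\Lambda-(k-1)/6}\le10e^{1/6-k/12}\le1/4$$
of the product law. Their unconditional law is a mixture of the conditional ones, so it is also within $1/4$ of the product law.

The schedule does not see $X_i(t)$ before its next probe of $i$. Thus $W_i(t)$ is a function of the other coordinates of $X(t)$, the vectors of the other steps, and the coins. Lemma 1 applies with $\varepsilon=1/2$, and the gain is at most 6. ∎

### 4.3 A Matching Process and Schedule

Let $k_0=c\log(2n/c)+\log^2n$.

**Theorem 2.** *For all $n,c,k$ there are a $k$-wise independent Bernoulli process and a timestamped $c$-schedule with gain $\Omega\big(1+cn/(k+k_0)^2\big)$.*

In our process a small group of *beacons* announces where the other items are, although no $k$ beacons reveal anything.

**Lemma 5.** *Let $J\ge1$ be an integer, and put*
$$s=\Big\lceil\log\Big(1+\sum_{j\le J}\binom nj\Big)\Big\rceil,\qquad m=3(k+s).$$
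*Suppose $m\le n/2$ and $0<\lambda\le n/2$. There is a $k$-wise independent Bernoulli process with $m$ beacons of rate $1/2$ and $n-m$ mutually independent ordinary nodes of rate $\lambda/(n-m)$, with the following property. The beacon bits of a step determine whether at most $J$ ordinary nodes generated items in that step, and if so, which ones.*

*Proof.* Let $A$ be a uniformly random $s\times m$ matrix over $\mathbb F_2$. A fixed nontrivial combination of its rows is uniform in $\mathbb F_2^m$. By Markov's inequality for $2^{-\text{weight}}$, it has weight at most $k$ with probability at most $2^k(3/4)^m$. Since $2^{s+k}(3/4)^m<1$, we can fix $A$ so that all these combinations have weight above $k$. In particular, $A$ has rank $s$.

Assign distinct labels in $\mathbb F_2^s$ to the sets of at most $J$ ordinary nodes, and one further label to all larger sets. In each step, generate the ordinary items and let $\sigma$ be the label of the set of their nodes. Draw the beacon vector uniformly from $\{y:Ay=\sigma\}$.

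No nonzero vector of weight at most $k$ is in the row space of $A$. So every parity of between 1 and $k$ beacons is unbiased, whatever $\sigma$ is. Any $k$ beacons are therefore uniform and independent of all the ordinary nodes together, and the process is $k$-wise independent. ∎

The ordinary nodes alone give
$$B\ge\frac{(n-m)\lambda}{2c}\ge\frac{n\lambda}{4c}. \tag{7}$$
We also use the following Chernoff bound [15, Theorem 4.4]. If $Z$ is a sum of independent Bernoulli variables, then
$$\Pr[Z\ge R]\le2^{-R}\qquad\text{for }R\ge6\,\mathbb E[Z]. \tag{8}$$

**Proof of Theorem 2.** Take $J=c+\lceil\log n\rceil$ and $\lambda=c/18$. Since
$$\max\{2^c,n\}\le\sum_{j\le J}\binom nj\le(en/c)^c(n+1)^{\lceil\log n\rceil},$$
we have $\max\{c,\log n\}\le m=O(k+k_0)$. The memoryless schedule always has gain at least $1/3$. This gives the term 1 in the theorem, and it settles the case $m>n/2$. Otherwise use the process of Lemma 5.

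Let $L=\lceil m/c\rceil\le2m/c$. The schedule works in phases of three blocks, each of $L$ steps.

1. Probe all beacons, in a fixed order. The timestamps now give the beacon vector of every step of the previous phase. Flag the ordinary nodes that these vectors identify.
2. Probe up to $cL$ of the nodes just flagged.
3. Continue a round-robin sweep of the ordinary nodes.

A beacon item waits at most $3L$ steps. Because of the sweep, an ordinary item waits at most $6L+3n/c$ steps. It waits at most $6L$ steps unless its step has at least $J$ other ordinary items or its phase has at least $cL$ of them.

Given the item, these two counts are sums of independent Bernoulli variables with means at most $J/6$ and $cL/6$. By (8), the exception has probability at most $2^{-J}+2^{-cL}\le2/n$. So the mean wait of an ordinary item is at most $6L+6/c\le12L$, and
$$\mathrm{cost}\le\frac m2\cdot3L+12L\lambda\le\frac{5m^2}c .$$
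By (7), $B\ge n/72$. The gain is at least $cn/(360m^2)$. ∎

**Corollary 1.** *For $k\ge k_0$, the supremum of the gain over $k$-wise independent processes and timestamped $c$-schedules is $\Theta(1+cn/k^2)$. If $c=o(n)$, then over all $k$ this supremum stays bounded if and only if $k=\Omega(\sqrt{cn})$.*

*Proof.* Combine Theorems 1 and 2, noting that $k_0=o(\sqrt{cn})$ when $c=o(n)$. ∎

For $k<k_0$ the two theorems differ by a factor $O(\log^4n)$, since $k_0=O(c\log^2n)$.

### 4.4 On Counting Schedules

The schedule above reads the beacon bits of one step long after that step. A counting schedule cannot do this, because a late probe returns the bit added to all the later ones. We show that the total strength of its observations of one step grows only logarithmically with time.

**Theorem 3.** *If the process is $k$-wise independent with $k\ge Cc\log n$, then every counting $c$-schedule has $\mathrm{cost}\ge(1-3/n)B$.*

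**Lemma 6.** *Let $X$ be Bernoulli or Poisson, and let $N$ be the sum of $a\ge0$ further independent copies of $X$. The query $Y=X+N$ has strength at most $2/(a+1)$.*

*Proof.* Every query has $h\le2$, so let $a\ge1$. We may assume $X$ is not constant. We bound $h$ by
$$\chi^2=\sum_{x,y}\nu(x)w(y)(r_y(x)-1)^2.$$

If $X$ is Bernoulli with mean $q$, then $\Pr[X=1\mid Y]=Y/(a+1)$. Therefore
$$\chi^2=\frac{\operatorname{Var}\big(Y/(a+1)\big)}{q(1-q)}=\frac1{a+1}.$$

If $X$ is Poisson, then given $Y$ it is binomial with parameters $Y$ and $p=1/(a+1)$. Therefore
$$1+\chi^2=\sum_{x,y}\Pr[y\mid x]\Pr[x\mid y]=\sum_v\Pr[N=v]\sum_{x\ge0}\binom{x+v}xp^x(1-p)^v=\frac1{1-p},$$
and $\chi^2=1/a\le2/(a+1)$. ∎

Lemma 6 does not apply directly to the true process, where the later items that act as noise are themselves dependent across nodes. We handle this with a hybrid argument.

**Proof of Theorem 3.** Fix $i,t,x$, and let $D=n^2$. For $t\le s\le t+D$, define experiment $E_s$ as follows. The vectors $X(u)$ with $u<s$ have their true law. Those with $u\ge s$ have independent coordinates with the true marginals. We condition on $X_i(t)=x$ and record the run of the schedule through step $t+D$. This record determines $\min\{W_i(t),D\}$, and in $E_{t+D}$ it has its true conditional law.

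Experiments $E_s$ and $E_{s+1}$ differ only in the law of $X(s)$. Fix the coins and all vectors before step $s$. If the first probe of node $j$ after step $s$ occurs at step $u$, it returns a known number plus
$$X_j(s)+X_j(s+1)+\dots+X_j(u-1).$$
In both experiments, the terms after the first are independent copies of $X_j(s)$. They are also independent of $X(s)$ and of all earlier answers. By Lemma 6, this probe is a query to $X_j(s)$ of strength at most $2/(u-s)$. Later probes of $j$ return sums of unused independent variables, and can be simulated with fresh coins.

The record is therefore the output of a procedure that queries each coordinate of $X(s)$ at most once. Its total strength is at most
$$H=\sum_{v=1}^D\frac{2c}v\le2c(1+2\ln n).$$
When $s=t$, coordinate $i$ is the known value $x$, and the others are $(k-1)$-wise independent. So for every $s$, Lemma 4 bounds the distance between the records of $E_s$ and $E_{s+1}$ by
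$$10e^{C_1H-(k-1)/6}\le\frac1{2n^3},$$
provided $C$ is large enough. Summing over $s$, the records of $E_{t+D}$ and $E_t$ are within $1/(2n)$.

In $E_t$, the value $x$ affects nothing before the next probe of $i$, so the law of $\min\{W_i(t),D\}$ does not depend on $x$. All the true conditional laws are within $1/(2n)$ of this one law, and hence so is their mixture. Lemma 1 applies with $\varepsilon=1/n$, and $(1-1/n)^2/(1+1/n)\ge1-3/n$. ∎

The linear dependence on $c$ cannot be avoided.

**Theorem 4.** *If $144\log^2n\le c\le n$ and $k\le c/18$, there are a $k$-wise independent Bernoulli process and a counting $c$-schedule with gain $\Omega\big(n/(c\log n)\big)$.*

*Proof.* Use Lemma 5 with $J=\lfloor c/(72\log n)\rfloor\ge\log n$ and $\lambda=J/6$. Then $s\le4J\log n\le c/18$, so $m\le c/3$.

In every step, probe all beacons. Their counts are exactly their bits from the preceding step. Also probe the at most $J\le c/3$ ordinary nodes identified by the previous reading, and the next $\lfloor c/3\rfloor$ nodes of a round-robin sweep.

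Beacon items wait one step. By (8), an ordinary item waits at most two steps with probability at least $1-1/n$. It never waits more than $n$ steps. Hence $\mathrm{cost}\le m/2+3\lambda\le c$, while $B=\Omega(n/\log n)$ by (7). ∎

### 4.5 On Events of Bounded Size

A process has *event size $d$* if it arises as follows. For each step $t$ and each nonempty set $F$ of at most $d$ nodes, a Poisson number $N(F,t)$ of events occurs, with mean $\lambda_F$. These numbers are independent, and each event places one item on every node of $F$. Thus $\pi_i=\sum_{F\ni i}\lambda_F$, and $d=1$ is the Poisson model of [13].

**Theorem 5.** *On a process of event size $d$, every timestamped $c$-schedule satisfies*
$$\mathrm{cost}\ge\frac1{128c}\Big(\sum_i\pi_i^{d/(d+1)}\Big)^{(d+1)/d}.$$

*Proof.* Assume the cost is finite. For $i\in F$, let $\omega(F,i)$ be the mean of $W_i(\theta)$ when one extra event on $F$ is added at step $\theta$. A Poisson variable of mean $\lambda$ satisfies $\mathbb E[N\psi(N)]=\lambda\,\mathbb E[\psi(N+1)]$, so (1) gives
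$$\mathrm{cost}_T=\sum_F\lambda_F\sum_{i\in F}\omega(F,i).$$
Let $F_i\ni i$ minimize $\omega(F,i)$, and let $\omega_i$ be the minimum. Then $\mathrm{cost}_T\ge\sum_i\pi_i\omega_i$. In particular, the $\omega_i$ stay bounded as $T\to\infty$. Let $D_i$ be the power of two in $[2\omega_i,4\omega_i)$.

Call the run without an extra event the *base run*, and consider its probes before step $T$. The *gap* of a probe is the time since the previous probe of the same node, or since step 0. The run with the extra event agrees with the base run until the first probe that finds an extra item, where probes within a step are ordered by node. Call this the *entry probe*. It is also a probe of the base run.

Add the event $F_i$ at step $\theta$. By Markov's inequality, with probability at least $1/2-o(1)$ its item at $i$ is discovered by step $\theta+D_i<T$. Each node of $F_i$ has at most $T/(4dD_i)$ base probes with gap above $4dD_i$. The probability that some such probe falls in $(\theta,\theta+D_i]$ is therefore at most $1/4$. So with probability at least $1/4-o(1)$, the item at $i$ is discovered within $D_i$ steps and the entry probe has gap at most $4dD_i$.

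Now fix the original events, the coins, $\theta$ and the entry probe. The rest of the run is determined by which later probes find an extra item. Fewer than $cD$ probes follow the entry probe by step $\theta+D$, and at most $d-1$ of them find one. The positions of these probes, up to the discovery at node $i$, determine $i$. So over all choices of the extra event, at most $(cD)^{d-1}$ different nodes can have their extra item discovered by step $\theta+D$.

A base probe of gap $g$ can be the entry probe for at most $g$ values of $\theta$. If $n_D$ is the number of nodes with $D_i=D$, we obtain
$$\Big(\frac14-o(1)\Big)n_D\le\frac{(cD)^{d-1}}T\ \mathbb E\sum_{\substack{\text{base probes}\\ \text{with gap }g\le4dD}}g .$$
Divide by $D^d$ and sum over the powers of two. There are at most $cT$ base probes, and each has $\sum_{D\ge g/(4d)}g/D\le8d$. Hence $\sum_iD_i^{-d}\le(32+o(1))\,dc^d$, and so
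$$\sum_i\omega_i^{-d}\le(1+o(1))(128c)^d .$$
The theorem follows from Hölder's inequality,
$$\sum_i\pi_i^{d/(d+1)}\le\Big(\sum_i\pi_i\omega_i\Big)^{d/(d+1)}\Big(\sum_i\omega_i^{-d}\Big)^{1/(d+1)}.\qquad∎$$

**Corollary 2.** *On processes of event size $d$, the gain of a timestamped schedule is at most $64n^{1-1/d}$. For $c=1$ and every fixed $d\ge2$, this bound and Theorem 5 are tight up to a constant for infinitely many $n$, even for counting schedules.*

*Proof.* By the power mean inequality,
$$\Big(\sum_i\sqrt{\pi_i}\Big)^2\le n^{1-1/d}\Big(\sum_i\pi_i^{d/(d+1)}\Big)^{(d+1)/d}.$$
Together with Theorem 5 and (1), this bounds the gain. For the tree of Section 4.1, the leaves alone make the bound of Theorem 5 at least $\lambda b/128$. Both tightness claims now follow from (3). ∎
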